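# Asymptotic Equivalence of Slack and Margin Rescaling in Sequence Labeling SVMs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural support vector machines can be trained by margin rescaling or by slack rescaling. Slack rescaling needs much more expensive inference, and the expense has been justified by the conjecture that it predicts more accurately. We show that this conjecture fails for long sequences from a single source. For every stationary ergodic source on which the solutions do not vanish, the two regularization paths converge to the same family of predictors, and an explicit formula relates their regularization constants. A large class of nonlinear functions of the Hamming loss leads to these predictors as well. The limiting test errors agree in the absence of ties, and they always agree under random tie-breaking. We also give a deterministic bound for finite training sets and determine where the equivalence ends. On graphs of bounded degree it holds for all bounded feature maps if and only if the treewidth is sublinear. Without ergodicity, either method can beat the other by an arbitrary factor.**

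***Index Terms*—Structured output, label sequence learning, structural support vector machines (SVM), slack rescaling, margin rescaling, regularization path, ergodic source, treewidth.**

## I. Introduction

STRUCTURAL SVMs take the loss of an output into account in one of two ways, known as *margin* and *slack rescaling* [2], [3]. For a first-order chain with $T$ sites and $N$ labels, margin rescaling with the Hamming loss needs only Viterbi's algorithm, which takes $O(TN^2)$ time. Bauer et al. [1] gave an exact $O(T^2N^2)$ inference algorithm for slack rescaling, and more generally for either rescaling combined with any function $h$ of the Hamming loss. Further algorithms appear in [4]–[7].

This line of work is motivated by the conjecture that slack rescaling is more accurate [1], [4], [5]. The experiments in [1] found no significant difference, and its authors proposed gene finding, where sequences are long, as an application in which a benefit should appear. The theory known to us does not decide the matter. It compares the surrogates pointwise as convex extensions, where neither dominates [8], or studies Fisher consistency [9], but it does not compare the learned predictors.

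In this paper we carry out that comparison, with the following results.

1. On any training set, the two regularization paths differ by an amount controlled by two quantities: the width of the model divided by $T$, and the discrepancy between the examples (Theorem 1).
2. For a stationary ergodic source, the paths coincide as $T\to\infty$, for any number of examples (Theorem 2), and the test errors agree up to the treatment of ties (Theorem 3). Margin rescaling with concave $h$ and slack rescaling with convex $1/h$ produce no further predictors.
3. The three hypotheses, on the width, the source and the function $h$, are all needed (Theorem 4 and Propositions 1 and 2).

The closest earlier work concerns inference for a fixed weight vector. Sarawagi and Gupta [4] bound the slack-rescaled problem by margin-rescaled ones. Choi et al. [5], [6] represent outputs in the plane of score and loss and maximize quasi-concave criteria over their convex hull. They also show that margin-rescaled inference alone can be arbitrarily poor for general outputs. We use their planar picture to study the result of training. For independent binary sites, the path that we obtain is that of the $\nu$-SVM [10], [11] without an offset.

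Several other ideas are borrowed. Vanishing duality gaps for long sums go back to [12], and the patching of two Lagrangian optima is familiar from [13]. Our exclusion of ties follows the comparison of boundary effects with noise in [14].

Section II fixes the notation. Section III states the equivalence results and Section IV the counterexamples. Section V discusses their scope. The four theorems are proved in the appendices.

## II. Rescaled Structural SVMs in a Nutshell

### A. Joint Feature Maps

The outputs are labelings $y\in\Sigma^T$ with $|\Sigma|=N\ge2$. A weight vector $w\in\mathbb R^d$ predicts a maximizer of $\langle w,\Psi(x,\cdot)\rangle$, so only its direction matters. The joint feature map is a sum over sets $F$ of sites, called *factors*:

$$\Psi(x,y)=\sum_F\psi_F(x,y_F).\tag{1}$$

We use three parameters.

- The *width* $\omega$ is the maximum over $t$ of the number of factors that meet both $\{1,\dots,t\}$ and $\{t+1,\dots,T\}$. The sites may be numbered so as to minimize it.
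- $R$ bounds $\|\psi_F\|$ on the training inputs for all factors with $|F|\ge2$.
- $L$ bounds the norm of the change in $\Psi$ caused by altering one label, again on the training inputs.

A map that is additively decomposable of order $\ell$ in the sense of [1] has $\omega\le\ell$.

### B. Slack and Margin Rescaling

Let $(x_1,y_1),\dots,(x_n,y_n)$ be the training examples and $\Delta_H$ the Hamming loss. We put

$$z_i(\hat y)=\frac{\Psi(x_i,y_i)-\Psi(x_i,\hat y)}{T},\qquad \kappa_i(\hat y)=\frac{\Delta_H(y_i,\hat y)}{T}.\tag{2}$$

Let $h:[0,1]\to[0,1]$ be continuous and strictly increasing, with $h(0)=0$ and $h(1)=1$. A *rescaling* is a function

$$H(m,\kappa)=h(\kappa)-b(\kappa)\,m,\tag{3}$$

where $b=1$ for margin rescaling and $b=h$ for slack rescaling. It is *plain* if $h(\kappa)=\kappa$. Training solves

$$\min_w\ \frac12\|w\|^2+\frac Cn\sum_{i=1}^n\xi_i(w),\qquad \xi_i(w)=\max_{\hat y}H\big(\langle w,z_i(\hat y)\rangle,\kappa_i(\hat y)\big).\tag{4}$$

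Compared with [1], our normalization only renames $C$ and multiplies $w$ by a positive constant. The choice $\hat y=y_i$ shows that $\xi_i\ge0$. Since $\xi_i(0)=1$, the solution satisfies $\|w\|\le\sqrt{2C}$.

The subdifferential of a maximum of affine functions over a compact set is the convex hull of the active gradients. A nonzero solution of (4) therefore has the form

$$w=c\sum_j\pi_jz_j,\qquad 0<c\le C.\tag{5}$$

Here $\pi$ is a probability vector, and each $(z_j,\kappa_j)$ attains the maximum in some $\xi_i(w)$ and has $b(\kappa_j)>0$. We call

$$\gamma=\|w\|/c=\sum_j\pi_j\langle w/\|w\|,z_j\rangle$$

the *mean support margin*. Note that $\gamma\ge\|w\|/C$.

### C. The Body of a Training Set

A *body* is a compact convex set $K\subset\mathbb R^d\times[0,1]$ that contains $(0,0)$ and a point with last coordinate $1$. For a given body we write

$$Z(\kappa)=\{z:(z,\kappa')\in K\text{ for some }\kappa'\ge\kappa\},$$

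and $p(\kappa)$ denotes the point of least norm in $Z(\kappa)$.

The body $K_i$ of example $i$ is the convex hull of the points $(z_i(\hat y),\kappa_i(\hat y))$. The body of the training set is the Minkowski average $\bar K=\frac1n\sum_iK_i$. Each of these bodies $K$ has the following property:

$$(z,\kappa)\in K,\ \ \kappa\le\kappa'\le1\quad\Longrightarrow\quad(z',\kappa')\in K\text{ for some }z'\text{ with }\|z'-z\|\le L(\kappa'-\kappa).\tag{6}$$

To see this, write $(z,\kappa)$ as a mixture of labelings and make all their correct labels wrong. This proves the case $\kappa'=1$, and interpolation gives the rest.

The *margin problem* of a body $K$ is

$$\min_v\ \frac12\|v\|^2+C'M_K(v),\qquad M_K(v)=\max_{(z,\kappa)\in K}\big(\kappa-\langle v,z\rangle\big).\tag{7}$$

For $C'=\infty$ we mean the minimization of $M_K$. For $K=\bar K$, problem (7) is exactly plain margin rescaling.

## III. Equivalence Results

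### A. Admissible Rescalings

Wherever $b(\kappa)>0$, the inequality $H(m,\kappa)\le\xi$ is equivalent to

$$m\ge\varphi_\xi(\kappa):=\frac{h(\kappa)-\xi}{b(\kappa)}.\tag{8}$$

For $\xi\ge0$, the function $\varphi_\xi(\kappa)$ is nondecreasing in $\kappa$ and decreasing in $\xi$.

**Definition 1** (Admissibility)**.** *A rescaling is **admissible** if $\varphi_\xi$ is concave for all $\xi\ge0$. For margin rescaling this means that $h$ is concave. For slack rescaling it means that $1/h$ is convex on $(0,1]$.*

**Example 1.** *Both plain rescalings are admissible. So is slack rescaling with any log-concave $h$, including $h(\kappa)=\kappa^a$ for every $a>0$.*

Our first lemma shows that passing to the convex hull costs little when the width is small.

**Lemma 1** (Splicing)**.** *Let $(z,k/T)\in K_i$ with $k$ an integer. For every $w$ there is a labeling $\hat y$ with $\kappa_i(\hat y)=k/T$ and*

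$$\langle w,z_i(\hat y)\rangle\le\langle w,z\rangle+4R\omega\|w\|/T.$$

*Proof:* The points $(\kappa_i(\hat y),\langle w,z_i(\hat y)\rangle)$ span a polygon. Take an edge of its lower boundary lying over $k/T$, and let $\lambda$ be its slope. Its endpoints come from labelings $P,Q$ with $\kappa_i(P)\le k/T\le\kappa_i(Q)$. Both attain the minimum $J^*$ of

$$J(\hat y)=\langle w,z_i(\hat y)\rangle-\lambda\kappa_i(\hat y).$$

Let $U_t$ agree with $Q$ on the first $t$ sites and with $P$ elsewhere, and let $U'_t$ be the complementary splice. Only the factors cut at $t$ contribute to $J(U_t)+J(U'_t)-J(P)-J(Q)$, and each contributes at most $4R\|w\|/T$. Since $J(U'_t)\ge J^*$, we get

$$J(U_t)\le J^*+4R\omega\|w\|/T.$$

We have $U_0=P$ and $U_T=Q$, and the Hamming loss changes by at most one per step. Hence some $U_t$ has loss $k$. The claim follows from $J^*\le\langle w,z\rangle-\lambda k/T$. □

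The next two lemmas identify the solutions of (7) and convert them into solutions of the slack-rescaled problem on the same body.

**Lemma 2.** *Let $K$ be a body, $u$ a unit vector and $f(\kappa)=\min_{z\in Z(\kappa)}\langle u,z\rangle$. Suppose that $\gamma\ge0$, that $\gamma u\in Z(\kappa_0)$, and that $f(\kappa_0)=\gamma>f(0)$. If the left derivative $\lambda$ of $f$ at $\kappa_0$ is finite, then $\lambda>0$, and $u/\lambda$ solves (7) for $C'=1/(\lambda\gamma)\in(0,\infty]$.*

*Proof:* The function $f$ is convex and $f(\kappa_0)>f(0)$, so $\lambda>0$. Every $(z,\kappa)\in K$ satisfies

$$\langle u,z\rangle\ge f(\kappa)\ge\gamma+\lambda(\kappa-\kappa_0).$$

Thus $M_K(u/\lambda)\le\kappa_0-\gamma/\lambda$. A point $(\gamma u,\kappa')\in K$ with $\kappa'\ge\kappa_0$ attains this value. Hence $-\gamma u\in\partial M_K(u/\lambda)$, which is the optimality condition. □

In particular, if $K$ satisfies (6), then *every nonzero $p(\kappa_0)$ is a positive multiple of a solution of (7) with $C'<\infty$*. Indeed, take $\gamma u=p(\kappa_0)$. The least-norm property gives $f(\kappa_0)=\gamma>0\ge f(0)$, and (6) makes $f$ Lipschitz.

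**Lemma 3.** *Let $v\ne0$ solve (7) with $C'<\infty$, and put*

$$\mu=\frac{\|v\|^2}{C'},\qquad\kappa^*=M_K(v)+\mu,\qquad w^\circ=\frac{v}{\kappa^*+\mu},\qquad C=\frac{C'}{\kappa^*(\kappa^*+\mu)}.\tag{9}$$

*Then $w^\circ$ minimizes $\frac12\|w\|^2+C\max_{(z,\kappa)\in K}\kappa(1-\langle w,z\rangle)$.*

*Proof:* By optimality, $z^*=v/C'$ is the first component of a maximizer in $M_K(v)$. Since $\langle v,z^*\rangle=\mu$, this maximizer is $(z^*,\kappa^*)$. Every $(z,\kappa)\in K$ has $\langle v,z\rangle\ge\kappa-\kappa^*+\mu$, so

$$\kappa\big(1-\langle w^\circ,z\rangle\big)\le\frac{\kappa(2\kappa^*-\kappa)}{\kappa^*+\mu}\le\frac{(\kappa^*)^2}{\kappa^*+\mu},$$

with equality at $(z^*,\kappa^*)$. The optimality condition $w^\circ=C\kappa^*z^*$ holds by (9). □

### B. Finite Training Sets

We measure the discrepancy between the examples with the Hausdorff distance $d_H$, and set

$$\delta=\max_i d_H(K_i,\bar K),\qquad\varepsilon=(1+L)\,\delta+\frac{4R\omega+L}{T}.\tag{10}$$

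The following theorem makes no probabilistic assumption.

**Theorem 1.** *Let any training set be given.*

*(a) Let $w\neq0$ solve (4) for any admissible rescaling and any $C$, with mean support margin $\gamma>\varepsilon$. Then plain margin rescaling has, for some $C'<\infty$, a solution $v\ne0$ with*

$$\left\|\frac w{\|w\|}-\frac v{\|v\|}\right\|\le2\sqrt{\varepsilon/\gamma}.$$

*(b) Conversely, let $v\ne0$ be the plain margin solution for some $C'<\infty$. Put $\gamma'=\|v\|/C'$, and define $\kappa^*,w^\circ,C$ by (9) with $K=\bar K$. If $\varepsilon\le\kappa^*\gamma'$, then the plain slack solution $w$ for this $C$ satisfies*

$$\|w-w^\circ\|\le2\sqrt{\varepsilon/(\kappa^*\gamma')}\;\|w^\circ\|.$$

The proof is in Appendix A. For a single training sequence with bounded features and fixed order, we have $\delta=0$ and $\varepsilon=O(1/T)$, whatever the sequence contains.

**Remark 1.** *Suppose that each example is a Markov chain of input-label pairs, with a common law of mixing time $\tau$. This includes hidden Markov models. Suppose also that the factors are bounded, have fixed order and depend only on their own sites. Changing one site then changes the support function of $K_i$ in a unit direction by $O(1/T)$. A function of such a chain with bounded differences $a$ deviates from its mean by $s$ with probability at most $2\exp(-2s^2/(9\tau Ta^2))$ [15]. A union bound over the examples and a $1/T$-net of directions gives, with probability at least $1-1/T$,*

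$$\varepsilon=O\Big(\sqrt{\tau(d\log T+\log n)/T}\Big).$$

### C. Long Sequences

We now let subscripts denote sites, and consider a stationary ergodic process $(x_t,y_t)_{t\ge1}$. Each of the $n=n(T)\ge1$ examples has the law of its first $T$ terms. The examples need not be independent. The feature map has fixed dimension and order:

$$\Psi(x,y)=\chi_0(y_1,\dots,y_\ell)+\sum_{t=\ell+1}^T\chi(x_t,y_{t-\ell},\dots,y_t)+\sum_{t=1}^T\psi(x_t,y_t).\tag{11}$$

We assume that $\chi_0$ and $\chi$ are bounded by $R$ and that $\mathbb E\max_j\|\psi(x_1,j)\|<\infty$. This covers the hidden Markov feature map of [1, eq. (13)].

Appendix B shows that the bodies $K_i$ converge to a deterministic body $K_\infty$. We write $v_\infty(C')$ for the solution of its margin problem.

**Definition 2** (Informative source)**.** *The source is **informative** if $(0,1)\notin K_\infty$.*

This only asks that some weight vector prefer the truth, by a margin linear in $T$, to all labelings that are wrong almost everywhere. If it fails, the solution of (4) tends to zero for every rescaling and every $C$.

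**Theorem 2.** *Let the source be stationary, ergodic and informative, and let $T\to\infty$. All limits are in probability.*

*(a) For every $C'<\infty$, the plain margin solution converges to $v_\infty(C')\ne0$. For every admissible rescaling and every $C$, the solution of (4) converges to a positive multiple of $v_\infty(C')$ for some $C'<\infty$.*

*(b) Plain slack rescaling attains every such direction. Given $C'$, define $C$ and $w^\circ$ by (9) with $K=K_\infty$. Then its solution for this $C$ converges to $w^\circ$.*

*(c) Suppose in addition that $\psi$ is bounded, that $n$ is fixed, and that $\min_{K_\infty}\langle u,z\rangle<0$ for all $u\ne0$. Let $\Gamma$ be the set of directions of the solutions of (7) for $K_\infty$ and $C'\in(0,\infty]$. Then $\operatorname{dist}(w/\|w\|,\Gamma)\to0$, uniformly over the nonzero solutions $w$ of (4) for all admissible rescalings and all $C$.*

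The proof is in Appendix B. Part (c) allows $h$ and $C$ to be chosen from the data. Its last hypothesis excludes separable sources and redundant feature coordinates.

### D. Prediction Accuracy

Nearby weight vectors can predict differently when many labelings are almost tied. The following notion rules this out.

**Definition 3** (Decisive weights)**.** *A vector $v$ is **decisive** if all points of $K_\infty$ that minimize $\langle v,z\rangle$ have the same coordinate $\kappa$.*

The *test error* is the expected fraction of wrong labels on a fresh sequence of length $T$.

**Theorem 3.** *Let $w_T$ and $v_T$ be the solutions for an admissible rescaling and for plain margin rescaling, with $C$ and $C'$ matched as in Theorem 2(a) or (b).*

*(a) If $v_\infty(C')$ is decisive, the test errors of $w_T$ and $v_T$ converge in probability to the same constant.*

*(b) Suppose that the inputs are a signal plus i.i.d. $\mathcal N(0,\sigma^2I)$ noise, independent of the signal and the labels, and that $\chi$ does not depend on the input. If $\langle v,\psi(x,j)\rangle=\langle v_j,x\rangle$ for affinely independent vectors $v_1,\dots,v_N$, then $v$ is decisive.*

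*(c) Without these assumptions, there is a sequence $s_T\to0$ with the following property. If ties are broken by adding $\mathcal N(0,s_T^2I)$ noise to the normalized weights, then the expected errors of the two predictors differ by $o(1)$ on every test distribution.*

The proof is in Appendix C.

**Example 2.** *Let $y_t\in\{\pm1\}$ be a symmetric ergodic Markov chain, and let $x_t=y_t\mathbf 1$ plus Gaussian noise. This is a stationary analogue of the data in [1]. Use the feature map [1, eq. (13)] with $\Phi(x)=x$.*

*Changing $o(T)$ labels changes $z$ by $o(1)$, so the set $Z(1)$ of $K_\infty$ consists of the single point $z^*=\lim z(-y)$. Its two emission blocks are $\pm\mathbf 1$ and its other entries vanish. Hence the source is informative. Every $v=v_\infty(C')$ has $M_{K_\infty}(v)<1$, so $\langle v,z^*\rangle>0$ and its two emission vectors differ. By Theorems 2 and 3, the two plain rescalings attain exactly the same set of limiting test errors, at every noise level.*

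## IV. Counterexamples and Their Analysis

### A. Data Generation

Two of our three constructions use the same data. Like the example of [16], they contain a few heavy outliers.

The labels are binary and the true labeling is all zeros, so a labeling is a set of flipped sites. There are four types of sites. Fix an integer $q\ge2$. The table gives the frequency of each type and the vector that one flip adds to $\Psi(x,y)-\Psi(x,\hat y)$.

| Type | A | B | E | G |
|---|---|---|---|---|
| Frequency | $\beta/q$ | $\beta$ | $e$ | $g$ |
| Vector | $(-3q,0)$ | $(-1,3)$ | $(1,0)$ | $(1,-1)$ |

The corresponding site margins are

$$m_A=-3qw_1,\qquad m_B=-w_1+3w_2,\qquad m_E=w_1,\qquad m_G=w_1-w_2.$$

We also allow edges between sites of type G. An edge with exactly one flipped endpoint adds $\Lambda\cdot(1,-1)$, where $\Lambda\ge0$.

Call $w$ *good* if $m_B,m_E,m_G>0$, and *bad* if $w_1>0\ge w_2$. A good vector errs exactly on A. A bad vector errs exactly on A and B, so it makes $q+1$ times as many errors.

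**Lemma 4.** *If $e>4\beta$ and $g>3\beta$, the plain margin solution is bad for every $C'<\infty$ and every $\Lambda\ge0$.*

*Proof:* The optimality condition reads

$$w_1=C'(a_G-a_B+a_E-a_A),\qquad w_2=C'(3a_B-a_G).\tag{12}$$

Here $a_A\in[0,3\beta]$, $a_B\in[0,\beta]$, $a_E\in[0,e]$ and $a_G\ge0$ are the contributions of the four types, averaged over loss augmented maximizers. The term $a_G$ includes the edges.

A site outside G is flipped if its margin is below $1$, and is not flipped if its margin is above $1$. Moreover, $m_G<1$ implies $a_G\ge g$. For $0\le m_G<1$ this holds because every maximizer flips all of G. For $m_G<0$, a set with a smaller contribution would score less than all of G.

If $m_E<1$, then $a_E=e>4\beta$, and (12) gives $w_1>0$. Since $w_1=m_E$, we have $w_1>0$ in every case, and therefore $a_A=3\beta$.

Suppose that $w_2>0$. Then $a_G<3a_B<g$, so $m_G\ge1$. Hence $m_E>1$ and $a_E=0$. Now (12) gives $w_1<C'(2a_B-3\beta)<0$, a contradiction. □

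### B. Results

We first replace the chain by a general graph.

**Theorem 4.** *Consider graphs of bounded degree with $T\to\infty$ vertices, with features on the vertices and edges, and with a single training example.*

*(a) Suppose that the treewidth is $o(T)$. For all uniformly bounded features, every admissible rescaling and every fixed $C$, the distance from the solution of (4) to the set of nonnegative multiples of plain margin solutions tends to zero.*

*(b) Suppose that the treewidth is at least $cT$ for some $c>0$. For every $q\ge2$ there are uniformly bounded features in $\mathbb R^2$ and a fixed $C$ for which this distance stays bounded away from zero for plain slack rescaling. Moreover, for every $C'<\infty$, plain margin rescaling mislabels $\Omega(T)$ sites of the example, $q+1$ times as many as plain slack rescaling.*

The proof is in Appendix D. We next drop ergodicity.

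**Proposition 1.** *For every $q\ge2$ there is a stationary source with the following property as $n,T\to\infty$ with independent examples. For some $C$, the limiting test error of plain slack rescaling is $q+1$ times smaller than that of plain margin rescaling for every $C'<\infty$. There is also a stationary source for which the roles are reversed.*

*Proof:* Draw one type at random according to the frequencies, and give it to all sites of the sequence. Use no edges. For site margin $m$, the margin loss is $(1-m)_+$, and the slack loss tends to

$$V(m)=\max_{0\le\kappa\le1}\kappa(1-\kappa m)=\begin{cases}1-m,&m\le1/2,\\ 1/(4m),&m\ge1/2.\end{cases}$$

This is the loss of distance-weighted discrimination [17]. By the law of large numbers and strong convexity, the solutions converge to those of the population problems. Good and bad vectors have nonzero site margins, so it suffices to classify these limits.

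*Case 1: slack rescaling wins.* Take $e=192\beta$ and $g=4\beta$. The margin solution is bad by Lemma 4.

We have $V(m)\ge1-m$ and $V(m)\ge\frac18(1-\frac m8)$. So types A and E together always contribute at least $\beta/q+24\beta$ to the slack loss. If $m_B\le0$ or $m_G\le0$, at least $\beta$ is added. If $m_E\le0$, type E alone contributes at least $192\beta$. Thus every vector that is not good has loss at least $\beta/q+25\beta$. The vector $(4,8/3)$ has loss $\beta/q+24\beta+\frac{13}{16}\beta$. Hence the slack solution is good for large $C$.

*Case 2: margin rescaling wins.* Take $e=5\beta$ and $g=45\beta$, and triple the vector of type G.

Types A and E together always contribute at least $\beta/q+3\beta$ to the margin loss, and this is the total loss of $(1,2/3)$. A vector that is not good has loss at least $\beta/q+4\beta$. So the margin solution is good for large $C'$.

Let $\vartheta=-V'$, a nonincreasing function with values in $(0,1]$. The slack solution satisfies (12) with $C$ in place of $C'$ and

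$$a_A=3\beta\vartheta(m_A),\quad a_B=\beta\vartheta(m_B),\quad a_E=5\beta\vartheta(m_E),\quad a_G=135\beta\vartheta(3m_G).$$

If $w_1\le0$, then $a_E=5\beta$ and (12) gives $w_1>0$. Hence $w_1>0$ and $a_A=3\beta$.

Suppose that $w_2>0$. Then $m_G<m_E$, so $\vartheta(3m_G)\ge\vartheta(3m_E)\ge\vartheta(m_E)/9$. Therefore $3a_E\le a_G<3a_B$. This gives $w_1<C(3a_B-3\beta)\le0$, a contradiction. So the slack solution is bad for every $C$. □

Finally, admissibility is the exact condition on a Lipschitz function $h$.

**Proposition 2.** *Let $h$ be Lipschitz and let the rescaling be inadmissible. There are an informative i.i.d. source, unary features in $\mathbb R^3$ and a constant $C$ for which the limiting solution of (4) is not a positive multiple of any solution of (7) for $K_\infty$.*

*Proof:* The functions $\varphi_\xi$ with $\xi>0$ are increasing affine images of one function $\varphi$, namely $h$ or $-1/h$. Since $\varphi$ is not concave, it lies below a chord at some point $\kappa_0$ of a compact interval $I\subset(0,1)$. For small $\theta>0$ the same holds for $\varphi(\kappa)-\theta|\kappa-\kappa_0|$. The concave envelope of this function on $I$ provides a line that lies above it and touches it at two points $\kappa_1<\kappa_0<\kappa_2$.

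Put $\xi=h(\kappa_1)$, so that $\varphi_\xi(\kappa_1)=0$. Add $\theta|\kappa-\kappa_0|$ to the line and apply the affine map that takes $\varphi$ to $\varphi_\xi$. Extend the result from $[\kappa_1,\kappa_2]$ by zero on the left and by a sufficiently steep line on the right. We obtain a convex piecewise linear function $m\ge\varphi_\xi$, with equality at $\kappa_1$ and $\kappa_2$. Its four slopes are strictly increasing; the second is positive because $\varphi_\xi$ is strictly increasing.

Let $\nu:[0,1]\to\mathbb R^2$ interpolate linearly between the values

$$\nu(0)=(0,0),\quad\nu(\kappa_1)=(1,0),\quad\nu(\kappa_0)=(0,1),\quad\nu(\kappa_2)=\nu(1)=(-1,0).$$

Then $\nu(\kappa)\ne0$ for $\kappa>0$. Put $\zeta=(m,\nu)$. Let $x_t$ be uniform on $[0,1]$, let $y_t=0$, and let flipping site $t$ add $\zeta'(x_t)$. By the law of large numbers,

$$K_\infty=\Big\{\int_0^1a(x)\,(\zeta'(x),1)\,dx\ :\ 0\le a\le1\Big\}.$$

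Among its points with a given $\kappa$, the first coordinate is minimized only at $z=\zeta(\kappa)$.

At $w=(1,0,0)$, the maximum of $H$ over $K_\infty$ is attained at $\kappa_1$ and $\kappa_2$. Also $\zeta(\kappa_1)+\zeta(\kappa_2)$ is a positive multiple of $w$. Mixing these two maximizers with weights proportional to $1/b(\kappa_j)$ shows that $w$ solves the limiting problem for some $C$. The convergence to this solution is Step 2 of Appendix B, which does not use admissibility.

Suppose that a positive multiple $v$ of $w$ solved (7). Then some maximizer $(\zeta(\kappa),\kappa)$ in $M_{K_\infty}(v)$ would have $\nu(\kappa)=0$, and so $\kappa=0$. This is impossible, because $M_{K_\infty}(v)\ge\kappa_1>0$. □

### C. Interpretation

Slack rescaling replaces the straight boundary $m=\kappa-\xi$ by the curved boundary $m=1-\xi/\kappa$. In a model of small width, splicing makes the set of attainable pairs of margin and loss nearly convex. Only the tangent at the point of contact then matters. If the examples resemble each other, one tangent serves them all, and its slope can be absorbed into $C$.

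The counterexamples break these steps in turn. An expander prevents splicing, a nonergodic source gives different examples different tangents, and an inadmissible boundary can have two separate points of contact.

## V. Conclusion and Discussion

On long sequences from one informative ergodic source, slack rescaling learns the predictors that plain margin rescaling already learns. The same is true of every admissible function of the Hamming loss. In this regime, training with Viterbi's algorithm and tuning $C$ can replace quadratic-time inference.

Theorem 1 also limits where a difference can come from. The examples must be short, dissimilar or widely connected, relative to the mean support margin. Among graphs of bounded degree, slack rescaling can keep an advantage on a single large example when the treewidth is linear. These are the graphs on which junction tree inference takes exponential time.

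Our bounds are not numerically informative at the length $T=100$ used in [1]. They are consistent with the small differences reported there, but do not predict their size or sign. The limit theorems also keep the feature dimension fixed, and equality of test errors without random tie-breaking requires decisive weights. The sharp rate of convergence and the corresponding question for losses of several counts, such as the $F_1$ score, remain open.

## Appendix A: Proof of Theorem 1

Let $K=\bar K$. We begin with two facts, whose proofs use only (6) and $d_H(K_i,K)\le\delta$.

**Fact 1.** *For every $i$, $w$ and $(z,\kappa)\in K$, some labeling has $\kappa_i(\hat y)\ge\kappa$ and $\langle w,z_i(\hat y)\rangle\le\langle w,z\rangle+\varepsilon\|w\|$.*

Choose $(z',\kappa')\in K_i$ within distance $\delta$ of $(z,\kappa)$. Use (6) to raise $\kappa'$ to the least multiple of $1/T$ that is at least $\max\{\kappa,\kappa'\}$. This moves $z'$ by at most $L(\delta+1/T)$. Then apply Lemma 1.

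**Fact 2.** *If $(z,\kappa)$ lies in the convex hull of $\bigcup_iK_i$, then $\operatorname{dist}(z,Z(\kappa))\le\varepsilon$.*

Such a point is within $\delta$ of $K$ by convexity. Correcting the last coordinate by (6) costs at most $L\delta$.

*Part (a).* Let $u=w/\|w\|$, and let $(\bar z,\bar\kappa)=\sum_j\pi_j(z_j,\kappa_j)$ with the weights from (5). Then $\bar z=\gamma u$.

Let example $i_0$ have the smallest slack, $\xi=\xi_{i_0}(w)$. A support point from example $i$ satisfies

$$\langle w,z_j\rangle=\varphi_{\xi_i(w)}(\kappa_j)\le\varphi_\xi(\kappa_j).$$

By concavity, $\gamma\|w\|=\langle w,\bar z\rangle\le\varphi_\xi(\bar\kappa)$. On the other hand, by (8), every labeling of example $i_0$ with $\kappa_{i_0}(\hat y)\ge\bar\kappa$ satisfies

$$\langle w,z_{i_0}(\hat y)\rangle\ge\varphi_\xi(\kappa_{i_0}(\hat y))\ge\varphi_\xi(\bar\kappa)\ge\gamma\|w\|.$$

Facts 1 and 2 now give

$$\min_{z\in Z(\bar\kappa)}\langle u,z\rangle\ge\gamma-\varepsilon,\qquad\operatorname{dist}(\gamma u,Z(\bar\kappa))\le\varepsilon.\tag{13}$$

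Hence $p=p(\bar\kappa)$ has $\langle u,p\rangle\ge\gamma-\varepsilon>0$ and $\|p\|\le\gamma+\varepsilon$. It follows that

$$\Big\|u-\frac p{\|p\|}\Big\|^2\le2-2\,\frac{\gamma-\varepsilon}{\gamma+\varepsilon}\le\frac{4\varepsilon}\gamma.$$

By Lemma 2, $p$ is a positive multiple of a plain margin solution.

*Part (b).* Since the slacks are nonnegative, we may replace $\kappa(1-m)$ by $\kappa(1-m)_+$. This function is nondecreasing in $\kappa$, and it is nonincreasing and $1$-Lipschitz in $m$. Facts 1 and 2 therefore give, for every vector $w'$,

$$\Big|\xi_i(w')-\max_{(z,\kappa)\in K}\kappa\big(1-\langle w',z\rangle\big)\Big|\le\varepsilon\|w'\|.$$

The objective (4) and the objective in Lemma 3 are both $1$-strongly convex, with minimizers $w$ and $w^\circ$. Adding the two strong convexity inequalities yields

$$\|w-w^\circ\|^2\le C\varepsilon\big(\|w\|+\|w^\circ\|\big).$$

Put $\rho=\|w-w^\circ\|/\|w^\circ\|$ and $a=\varepsilon/(\kappa^*\gamma')\le1$. Since $\|w^\circ\|=C\kappa^*\gamma'$, we get $\rho^2\le a(2+\rho)$, and so $\rho\le2\sqrt a$. □

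## Appendix B: Proof of Theorem 2

*Step 1: The limiting body.* Fix $w\in\mathbb R^d$ and $\lambda\in\mathbb R$. Let $X_{s,t}$ be the maximum of

$$\lambda\Delta_H(y,\hat y)-\langle w,\Psi(x,y)-\Psi(x,\hat y)\rangle$$

over labelings of the sites $s+1,\dots,t$, keeping only the terms $\psi$ and $\chi$ that lie within these sites. At most $\ell$ such terms cross a cut, so

$$|X_{r,t}-X_{r,s}-X_{s,t}|\le c_0:=2R\ell\|w\|.\tag{14}$$

Thus $X_{s,t}+c_0$ is a nonnegative, integrable, subadditive process over an ergodic shift. By Kingman's theorem [18], $X_{0,T}/T$ converges in $L^1$ to a constant $P(w,\lambda)$.

Up to $O(1/T)$, the quantity $X_{0,T}/T$ is the support function of $K_1$ at $(-w,\lambda)$. The limit is finite and sublinear, so it is the support function of a compact convex set $K_\infty$.

The radius of $K_1$ is at most $O(1)+\frac2T\sum_t\max_j\|\psi(x_t,j)\|$, which is uniformly integrable. This radius is a Lipschitz constant of the support function. A finite net of directions therefore gives

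$$\mathbb E\,d_H(K_1,K_\infty)\to0.$$

In particular, $K_\infty$ is a body.

*Step 2: Convergence of the solutions.* Take any rescaling and put $\Xi(w)=\max_{K_\infty}H(\langle w,z\rangle,\kappa)$. Step 1 and the continuity of $H$ give $\xi_1(w)\le\Xi(w)+o(1)$ in probability.

For the reverse bound, take $(z,\kappa)\in K_\infty$ with $\kappa>0$; such points are dense in $K_\infty$. Choose points of $K_1$ that converge to it. Shrink them towards $(0,0)$, by a factor tending to $1$, so that their last coordinate is a multiple of $1/T$. Lemma 1 then gives $\xi_1(w)\ge H(\langle w,z\rangle,\kappa)-o(1)$.

By uniform integrability, $\xi_1(w)\to\Xi(w)$ in $L^1$. The examples have the same law, so $\frac1n\sum_i\xi_i(w)\to\Xi(w)$ in $L^1$ for any $n(T)$. The Lipschitz constants of these averages are bounded in expectation. Hence the convergence is uniform in probability on the ball $\|w\|\le\sqrt{2C}$. By strong convexity, the solution of (4) converges in probability to the minimizer $w_\infty$ of

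$$\tfrac12\|w\|^2+C\,\Xi(w).$$

At $w=0$ the maximizers in $\Xi$ are the points with $\kappa=1$, and $b(1)=1$. So $w_\infty=0$ if and only if $(0,1)\in K_\infty$. This proves the first sentence of (a). Together with Lemma 3, it also proves (b).

*Step 3: Identification of the limit.* Let the rescaling be admissible, and put $\xi=\Xi(w_\infty)$ and $u=w_\infty/\|w_\infty\|$. As in (5), some mixture of maximizers with $b>0$ has the form $(\gamma u,\bar\kappa)\in K_\infty$ with $\gamma>0$.

Let $f$ be as in Lemma 2. Concavity gives $\gamma\|w_\infty\|\le\varphi_\xi(\bar\kappa)$, while (8) gives $\|w_\infty\|f\ge\varphi_\xi$. Also $f(\bar\kappa)\le\gamma$, because $\gamma u\in Z(\bar\kappa)$. Hence

$$f(\bar\kappa)=\gamma>0\ge f(0),$$

and $\|w_\infty\|f$ touches $\varphi_\xi$ from above at $\bar\kappa>0$. Its left derivative there is at most that of the concave function $\varphi_\xi$, which is finite. Lemma 2 completes the proof of (a).

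*Step 4: Uniformity.* If $\psi$ is bounded, then $L$ is a constant, and $K_\infty$ inherits (6). The derivation of (13) thus applies to $K=K_\infty$ with $\delta=\max_id_H(K_i,K_\infty)$. The resulting $\varepsilon$ tends to zero in probability and depends on neither the rescaling nor $C$.

It remains to show that $\operatorname{dist}(u,\Gamma)\to0$ along any sequence of triples $(u,\gamma,\bar\kappa)$ that satisfy (13) with $\varepsilon\to0$. These triples are bounded, so we may pass to a convergent subsequence. By (6), $Z(\kappa)$ is continuous in $\kappa$ in the Hausdorff distance. The limit triple therefore satisfies $\gamma u\in Z(\bar\kappa)$ and $f(\bar\kappa)=\gamma\ge0$. By hypothesis $f(0)<0$, and by (6) the function $f$ is Lipschitz. Lemma 2 gives $u\in\Gamma$, which proves (c). □

## Appendix C: Proof of Theorem 3

*Part (a).* The prediction of $w_T$ minimizes $\langle w_T,z\rangle$ over the body of the test sequence. This body converges to $K_\infty$, and $w_T$ converges to a positive multiple of $v=v_\infty(C')$. By compactness, the point $(z,\kappa)$ of the prediction approaches, in probability, the set of minimizers of $\langle v,z\rangle$ over $K_\infty$. On that set $\kappa$ is constant. Since $\kappa\in[0,1]$, the test error converges to this constant. The same argument applies to $v_T$.

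*Part (b).* Write $P(\lambda)=\max_{K_\infty}(\lambda\kappa-\langle v,z\rangle)$. Its one-sided derivatives at $0$ are the largest and the smallest value of $\kappa$ among the minimizers of $\langle v,z\rangle$. We show that they agree.

Let $X(\lambda)$ be the variable $X_{0,k}$ of Appendix B with $w=v$. Taking expectations in (14) and concatenating blocks of length $k$ gives

$$|\mathbb EX(\lambda)-kP(\lambda)|\le c_0.$$

Let $\Delta(\lambda)\in[0,k]$ be the Hamming loss of the lexicographically first maximizer in $X(\lambda)$. For $\lambda>0$,

$$X(\lambda)+X(-\lambda)-2X(0)\le\lambda\big(\Delta(\lambda)-\Delta(-\lambda)\big).$$

By affine independence there are vectors $r_j$ with $\langle v_{j'}-v_j,r_j\rangle=1$ for all $j'\ne j$. Put $r=\max_j\|r_j\|$. Replacing each $x_t$ by $x_t+\lambda r_{y_t}$ adds $\lambda\Delta_H(y,\hat y)$ to the score of $\hat y$, up to a term that does not depend on $\hat y$. So $\Delta(\lambda)$ equals $\Delta(0)$ evaluated at the shifted input.

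Two Gaussians with covariance $\sigma^2I$ and means at distance $a$ have total variation distance at most $a/(2\sigma)$. Conditioning on the signal and the labels, we obtain

$$\mathbb E\big[\Delta(\lambda)-\Delta(-\lambda)\big]\le k\cdot\lambda r\sqrt k/\sigma.$$

Combining these bounds gives

$$\frac{P(\lambda)+P(-\lambda)-2P(0)}\lambda\le\frac{\lambda r\sqrt k}\sigma+\frac{4c_0}{k\lambda}.$$

For $k=\lceil\lambda^{-4/3}\rceil$ the right-hand side tends to zero as $\lambda\to0$. Hence $P$ is differentiable at $0$.

*Part (c).* By Theorem 2, the normalized weights $u_T$ and $u'_T$ satisfy $\mathbb E\|u_T-u'_T\|\to0$. (A zero vector, which occurs with vanishing probability, may be normalized arbitrarily.) Choose $s_T\to0$ so slowly that $\mathbb E\|u_T-u'_T\|/s_T\to0$. Given the training data, the two perturbed vectors have total variation distance at most $\|u_T-u'_T\|/(2s_T)$. This bounds the difference of the expected errors on any test distribution. □

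## Appendix D: Proof of Theorem 4

We use two results from [19, Theorems 4–6] on a graph with $T$ vertices and treewidth $\mathrm{tw}$.

- If its degrees are at most $D\ge2$, then its bandwidth is at most $6T/\log_D(T/(\mathrm{tw}+1))$.
- For every $\alpha>0$ we have $\mathrm{tw}\le2s+2\alpha T$, where $s$ is the largest order of a subgraph that is an $\alpha$-expander. In such a subgraph, every set $S$ of at most half the vertices has at least $\alpha|S|$ neighbors outside $S$.

*Part (a).* The width $\omega$ is at most $D$ times the bandwidth, so $\omega=o(T)$. Since $\delta=0$, we have $\varepsilon\to0$.

If $\gamma>\varepsilon$, then Theorem 1(a) and $\gamma\ge\|w\|/C$ bound the distance in question by $2\sqrt{C\varepsilon\|w\|}$. If $\gamma\le\varepsilon$ or $w=0$, the distance is at most $\|w\|\le C\varepsilon$. Both bounds tend to zero, because $\|w\|\le\sqrt{2C}$.

*Part (b).* Let $T$ be large and set aside $\lfloor cT/2\rfloor$ vertices. The remaining graph has treewidth at least $cT/2$. With $\alpha=c/8$, it therefore contains an $\alpha$-expander on at least $cT/8$ vertices. We give these vertices type G, and use the edges of the expander with $\Lambda=2/\alpha$. All other edges carry zero features.

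Among the other vertices, $\lfloor cT/(336q)\rfloor$ get type A, exactly $q$ times as many get type B, and the rest get type E. Then

$$\beta\ge c/400,\qquad g\ge42\beta,\qquad e\ge5\beta.$$

Every plain margin solution is bad by Lemma 4. We show that the slack solution is good.

First, every vector that is not good has slack loss at least $4\beta$. To see this, it suffices to find a labeling with $\kappa\ge4\beta$ and nonpositive margin.

- If $m_E\le0$, flip all of E.
- If $m_G\le0$, flip all of G.
- If $m_B\le0$, flip A, B and $3\beta T$ sites of E. The contributions of A and E cancel, leaving the margin $\beta m_B\le0$.

Next, put $\rho=3\beta+\beta/q\le\frac72\beta$ and $w^*=(1,2/3)/\rho$. This vector has $m_B=m_E=1/\rho$ and $m_G=1/(3\rho)$. Consider any labeling, with margin $m$ and error fraction $\kappa$, and let $S$ be its set of flipped sites in G.

*Case 1: $S$ contains more than half of G.* Then $m\ge(g/6-3\beta)/\rho\ge1$, so $\kappa(1-m)\le0$.

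*Case 2: $S$ contains at most half of G.* At least $\alpha|S|$ edges are cut, so G contributes at least $3|S|m_G=|S|/\rho$ to $Tm$. Thus the flipped sites outside A contribute at least $1/\rho$ per site, and

$$m\ge\frac{\kappa-\beta/q}{\rho}-\frac{3\beta}{\rho}=\frac\kappa\rho-1.$$

Therefore $\kappa(1-m)\le\kappa(2-\kappa/\rho)\le\rho$.

So $w^*$ has slack loss at most $\frac72\beta$, and $\|w^*\|^2<1/\beta^2$. For $C=(400/c)^3$, the slack solution $w$ has loss at most $\frac72\beta+\|w^*\|^2/(2C)<4\beta$. Hence it is good, which proves the statement about the errors.

Finally, $w$ has $m_B>0$, whereas every bad vector $v$ has $m_B\le-\|v\|$. Their directions are therefore at least $1/\sqrt{10}$ apart. The labeling that flips every site has bounded $z$ and satisfies $\langle w,z\rangle>1-4\beta>1/2$. So $\|w\|$ is bounded away from zero, and so is the distance from $w$ to the nonnegative multiples of the margin solutions. □
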